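# A Short Proof of a Corrected Inexact Newton-Kantorovich Theorem for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the convergence theorem of Dontchev, Huang, Kolmanovsky and Nicotra for the inexact Newton-Kantorovich method, in corrected form. The theorem concerns variational inequalities whose linear model has a globally Lipschitz inverse and is sufficiently accurate along the iterates. Counterexamples show that its printed statement is false. We restore a factor in the condition on the starting point, assert uniqueness of the iterates for given residuals, and state a restriction on the residuals that the original proof uses. The convergence ratio is unchanged, and the only result cited in the proof is Banach's contraction principle. We also show that the restriction on the residuals can be replaced by a relative tolerance or by Lipschitz conditions on a ball.**

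## I. Introduction

In nonlinear model predictive control, an optimality system has to be solved at every sampling instant. With convex control constraints, this system is a variational inequality

$$\varphi(x)+N_C(x)\ni 0, \tag{1}$$

where $\varphi:\mathbb R^n\to\mathbb R^n$ and $N_C$ is the normal cone mapping of a nonempty closed convex set $C$. Two classical devices make Newton's method cheaper. Kantorovich [1] kept the Jacobian fixed, and Dembo, Eisenstat and Steihaug [2] allowed a residual in each linearized problem. Dontchev, Huang, Kolmanovsky and Nicotra [3] united the two in the iteration

$$r^k\in\varphi(x^k)+(A+B^k)(x^{k+1}-x^k)+N_C(x^{k+1}), \tag{2}$$

$$\|r^k\|\le\zeta^k\sigma(x^k),\qquad k=0,1,\dots. \tag{3}$$

Here $A$ and $B^k$ are $n\times n$ matrices, $\zeta^k$ is a forcing sequence, $\sigma$ sets the tolerance, and $r^k$ is the residual. This is iteration (6) of [3] with the residual given a name.

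The main result of [3], its Theorem 1, asserts r-linear convergence under conditions that do not involve a solution. It descends from a theorem of Bartle [4]. Kantorovich type results for generalized equations were obtained earlier in, e.g., [5], [6] and [7], of which [7] is the closest. Local convergence of inexact methods for generalized equations is studied in [8].

The only proof of the theorem that we know is the original one. It applies a version of Robinson's inverse function theorem to obtain the mappings $(A+B^k+N_C)^{-1}$ and their Lipschitz constants. Because these mappings change with $k$, each iterate must be rewritten in terms of the next mapping before two steps can be compared. An induction then carries along the location of the iterates, the step lengths, and a selection of residuals based on the Hausdorff metric.

In this paper we use only the mapping $(A+N_C)^{-1}$ supplied by the hypothesis, and leave the term containing $B^k$ inside its argument. Consecutive steps can then be subtracted as they stand. This removes the perturbation theorem, the varying inverses, the rewriting and the joint induction. Fixed point reformulations of this kind are classical, see Robinson [9], and the geometric decay of the steps is also what the proof in [3] aims at. Our contribution is the shorter route to that decay, together with a correct statement.

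The theorem cannot be proved verbatim, since it is false as printed. Section II states the corrected theorem, compares it with the printed one, and gives a supplement for unrestricted residuals. Section III contains the counterexamples. The proofs are in the Appendix.

We use the Euclidean norm and the induced matrix norm, and $\mathbb B_a(x)$ is the closed ball of radius $a$ about $x$. The functions $\varphi$ and $\sigma:\mathbb R^n\to[0,\infty)$ are continuous, and $\zeta^k>0$ is nonincreasing with limit zero. We set

$$\Delta(x)=\inf\{\|y\| : y\in\varphi(x)+N_C(x)\},\qquad \eta(x)=\Delta(x)+\zeta^0\sigma(x).$$

The infimum is attained if $x\in C$ and equals $+\infty$ otherwise. Banach's principle is the statement that a map from $\mathbb R^n$ to itself with Lipschitz constant less than one has exactly one fixed point.

## II. Convergence of the Inexact Newton-Kantorovich Method

**Theorem 1.** *Let $G=(A+N_C)^{-1}$ be single-valued and Lipschitz on $\mathbb R^n$ with constant $\kappa>0$. Let $\|B^k\|\le\mu<1/\kappa$ for all $k$, and put $\gamma=\kappa/(1-\kappa\mu)$. Then (2) has exactly one solution $x^{k+1}$ for each $x^k$ and $r^k$. Thus the method can be run from any $x^0$, and the iterates are uniquely determined by $x^0$ and the residuals.*

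*Suppose further that $a,\delta,l>0$, that*

$$t:=\gamma(\delta+\mu+\zeta^0l)<1, \tag{4}$$

*and that a sequence generated by (2)–(3) satisfies:*

*(a) $\gamma\,\eta(x^0)\le a(1-t)$;*

*(b) $\|\varphi(x^k)-\varphi(x^{k-1})-A(x^k-x^{k-1})\|\le\delta\|x^k-x^{k-1}\|$ for $k\ge1$;*

*(c) $\|r^k-r^{k-1}\|\le\zeta^0l\,\|x^k-x^{k-1}\|$ for $k\ge1$.*

*Then (1) has a solution $\bar x\in\mathbb B_a(x^0)$ such that*

$$x^k\in\mathbb B_a(x^0)\quad\text{and}\quad\|x^k-\bar x\|\le at^k\qquad\text{for all }k\ge0. \tag{5}$$

The hypothesis on $G$, the ratio (4), condition (b) and the conclusion (5) are those of [3]. The assumptions of [3] that $\mu<1/(2\kappa)$ and that $\sigma$ is $l$-Lipschitz on $\mathbb B_a(x^0)$ need not be imposed. The remaining three differences each correct a false assertion.

*Uniqueness.* In [3] the sequence is said to be unique for each $x^0$. This is true when $\sigma\equiv0$, and Theorem 1 includes that case. However, if $C=\mathbb R^n$ and $\sigma(x^0)>0$, different admissible residuals $r^0$ give different points $x^1$.

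*The starting point.* In place of (a), the printed theorem assumes

$$\eta(x^0)<at(1-t). \tag{6}$$

The Lipschitz factor is lost there in the estimate of the first step. If $\gamma t\le1$, then (6) implies (a), and we obtain (5) exactly as printed. In general, (6) implies (a), and hence (5), with $\gamma ta$ in place of $a$. Section III-A shows that this change cannot be avoided, even for the exact method.

*The residuals.* Condition (c) is absent from the printed statement. But the proof in [3] treats only residuals satisfying its inequality (44), which is (c) with the smaller factor $\zeta^k$ in place of $\zeta^0$. Every sequence considered in that proof therefore satisfies (c). The condition is automatic when $\sigma\equiv0$, and for any $\sigma$ it can be met by taking $r^k=0$. Section III-B shows that if it is omitted, (1) may have no solution at all.

In computations one would like to accept any residual that passes the test (3). The following supplement, which is not used in proving Theorem 1, gives two situations in which this is justified.

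**Theorem 2.** *Let $G$ and $B^k$ be as in Theorem 1, and assume (4) and (a). Let $\{x^k\}$ be any sequence generated by (2)–(3).*

*(i) If (b) holds, $\sigma\le\Delta$, and $l\ge\delta+1/\kappa$, then (5) holds for a solution $\bar x$ of (1).*

*(ii) If $\varphi-A$ and $\sigma$ are Lipschitz on $\mathbb B_a(x^0)$ with constants $\delta$ and $l$, respectively, then $\{x^k\}$ stays in this ball and converges to a solution $\bar x$ of (1), with*

$$\|x^{k+1}-\bar x\|\le t\|x^k-\bar x\|+\gamma\zeta^k\sigma(\bar x). \tag{7}$$

*In particular, (5) holds if $\sigma(\bar x)=0$.*

For $C=\mathbb R^n$, the tolerance $\sigma=\|\varphi\|$ of [2] equals $\Delta$. For general $C$, the inequality $\sigma\le\Delta$ holds for $\sigma(x)=\|x-P_C(x-\varphi(x))\|$, where $P_C$ is the projection onto $C$. Indeed, $y\in\varphi(x)+N_C(x)$ gives $x=P_C(x-\varphi(x)+y)$, and $P_C$ is nonexpansive.

Part (i) uses the familiar idea of showing that the residual of the problem contracts; see [2] and, for a recent semilocal instance, [10]. Part (ii) follows the pattern of Ostrowski's stability theorem for contractions [11].

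## III. Counterexamples

Both examples satisfy every hypothesis printed in [3, Theorem 1] and violate its conclusion. In both, $C$ is the whole space and $B^k=0$.

### A. The Condition on the Starting Point

Let $n=1$, $\sigma\equiv0$ and $x^0=0$. Fix $\kappa>2$ and $a\in(2/\kappa,1)$, and take

$$A=\frac1\kappa,\qquad\varphi(x)=\frac{x-1}{2\kappa},\qquad\delta=\frac1{2\kappa}.$$

Conditions (b) and (c) hold, and $\eta(x^0)=1/(2\kappa)<a/4$. As $\mu,l\to0$ we have $t\to1/2$, so (4) and (6) hold for small positive $\mu$ and $l$. Yet the only solution is $\bar x=1$, which lies outside $\mathbb B_a(x^0)$.

Moreover, $\gamma ta\to\kappa a/2$, which is arbitrarily close to $|\bar x-x^0|=1$ when $a$ is close to $2/\kappa$. So the radius $\gamma ta$ that Theorem 1 yields under (6) cannot be reduced by any constant factor.

### B. The Condition on the Residuals

Let $n=2$, $A=I$, $\sigma\equiv1$ and $\varphi(u,v)=(e^u,v)$. Define $x^k=(u_k,v_k)$ and $\zeta^k$ by $u_0=-\ln100$, $v_0=0$ and

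$$u_{k+1}=u_k-e^{u_k},\qquad\zeta^k=10e^{u_k},\qquad v_{k+1}=(-1)^k\zeta^k.$$

The sequence $u_k$ decreases and cannot have a finite limit, so $\zeta^k$ decreases to zero. The residual in (2) is $r^k=(0,v_{k+1})$, which satisfies (3). Since the signs of $v_k$ alternate, $\|x^{k+1}-x^k\|\ge\zeta^k$, and therefore

$$\|\varphi(x^{k+1})-\varphi(x^k)-(x^{k+1}-x^k)\|=e^{u_{k+1}}\le\tfrac1{10}\|x^{k+1}-x^k\|.$$

Take $\kappa=l=a=1$ and $\mu=\delta=1/10$. Then (b) holds, $\zeta^0=1/10$, $\gamma=10/9$, $t=1/3$ and $\eta(x^0)=0.11$. Both (6) and (a) are satisfied. Nevertheless, the iterates are unbounded and $\varphi$ has no zero.

## IV. Concluding Remarks

Written in terms of the single mapping $(A+N_C)^{-1}$, the corrected theorem of [3] follows from one fixed point equation, two inequalities and a geometric series. The examples show that (4), (6) and monitoring of (b) do not certify convergence. One should test (a), and also either monitor (c) or verify one of the alternatives in Theorem 2.

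## Appendix

### Proof of Theorem 1

Put $g(x)=Ax-\varphi(x)$ and $s^k=x^{k+1}-x^k$. By the definition of $G$, the inclusion $y\in\varphi(x)+N_C(x)$ and the step (2) are equivalent, respectively, to

$$x=G\big(g(x)+y\big), \tag{8}$$

$$x^{k+1}=G\big(g(x^k)+r^k-B^ks^k\big). \tag{9}$$

As a function of $x^{k+1}$, the right side of (9) is Lipschitz with constant $\kappa\mu<1$. Banach's principle gives the first assertion.

Subtract (8), with $x=x^0$ and $\|y\|=\Delta(x^0)$, from (9) with $k=0$, and use (3). Next, subtract two consecutive instances of (9), and use (b) and (c). The results are

$$\begin{aligned}
\|s^0\|&\le\kappa\,\eta(x^0)+\kappa\mu\|s^0\|,\\
\|s^k\|&\le\kappa(\delta+\zeta^0l+\mu)\|s^{k-1}\|+\kappa\mu\|s^k\|,\qquad k\ge1.
\end{aligned}$$

Moving the last terms to the left gives $\|s^0\|\le\gamma\eta(x^0)$ and $\|s^k\|\le t\|s^{k-1}\|$. Hence, by (a),

$$\sum_{j\ge k}\|s^j\|\le\frac{\gamma\,\eta(x^0)}{1-t}\,t^k\le at^k. \tag{10}$$

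So the iterates stay in $\mathbb B_a(x^0)$ and converge to a point $\bar x$ satisfying (5). Since $B^ks^k\to0$ and $\|r^k\|\le\zeta^k\sigma(x^k)\to0$, the limit of (9) is $\bar x=G(g(\bar x))$. By (8), $\bar x$ solves (1). ∎

### Proof of Theorem 2

(i) All iterates lie in $C$, by (a) and (2). Since $\zeta^k\le\zeta^0$, the above estimate of $s^0$ applies at every step and gives $\|s^k\|\le\gamma\eta(x^k)$. By (2),

$$r^k+\varphi(x^{k+1})-\varphi(x^k)-(A+B^k)s^k\in\varphi(x^{k+1})+N_C(x^{k+1}).$$

With $q=\gamma(\delta+\mu)$, conditions (3) and (b) therefore yield

$$\Delta(x^{k+1})\le\zeta^0\sigma(x^k)+q\,\eta(x^k).$$

From $\sigma\le\Delta$ we have $(1+\zeta^0)\sigma\le\eta\le(1+\zeta^0)\Delta$. Also $1+q=\gamma(\delta+1/\kappa)\le\gamma l$. Multiplying the last display by $1+\zeta^0$, we get

$$\eta(x^{k+1})\le\big(q+\zeta^0(1+q)\big)\eta(x^k)\le t\,\eta(x^k).$$

Thus $\|s^k\|\le\gamma\eta(x^0)t^k$, so (10) holds and the proof ends as before.

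(ii) Let $x^k,z\in\mathbb B_a(x^0)$ with $z\in C$. Then $\|r^k\|\le\zeta^k\sigma(z)+\zeta^0l\|x^k-z\|$ and $\|s^k\|\le\|x^{k+1}-z\|+\|x^k-z\|$. Subtract (8), with $x=z$ and $\|y\|=\Delta(z)$, from (9), and move $\kappa\mu\|x^{k+1}-z\|$ to the left. This gives

$$\|x^{k+1}-z\|\le t\|x^k-z\|+\gamma\big(\Delta(z)+\zeta^k\sigma(z)\big). \tag{11}$$

For $z=x^0$ the right side is at most $ta+\gamma\eta(x^0)\le a$. Hence every sequence generated from $x^0$ stays in $\mathbb B_a(x^0)$. In particular, the sequence with zero residuals satisfies (b) and (c), so Theorem 1 provides a solution $\bar x\in\mathbb B_a(x^0)$.

For the given sequence, (11) with $z=\bar x$ is (7). The finite number $L=\limsup_k\|x^k-\bar x\|$ then satisfies $L\le tL$, so $x^k\to\bar x$. If $\sigma(\bar x)=0$, then (7) and $\|x^0-\bar x\|\le a$ give (5). ∎
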